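# Homoclinic tangencies and the removal of bounded noise from a chaotic time series

Claude

*Autonomous unpublished manuscript*

## Contents

1. Introduction
2. A modification of Lalley's filter
3. Homoclinic tangencies
   - 3.1 Diffeomorphisms of a compact manifold
   - 3.2 Hénon map
4. Convergence rate for small noise
5. Conclusion

## Abstract

We study the recovery, in mean square, of a signal $X_i=F(X_{i-1})$ from $Y_i=X_i+Z_i$, where the $Z_i$ are independent, centered and bounded. We prove that one averaging filter, using no knowledge of $F$ or the noise law, removes sufficiently small noise from every orbit of every diffeomorphism of a compact manifold that is not a $C^1$ limit of diffeomorphisms with a homoclinic tangency. For a generic such limit, no filter removes uniform noise of any radius from all orbits. For the Hénon attractors of Benedicks and Carleson, we prove that uniform noise of any radius cannot be removed even from an orbit drawn from the SRB measure.

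## 1 Introduction

Let $F$ be a continuous map of a compact set $\Lambda\subset\mathbf R^d$ into itself, and let $X_i=F^i(X_0)$. We observe $Y_i=X_i+Z_i$ for $1\le i\le n$, where the errors are independent, centered and bounded by $\delta$. A *filter* is a sequence of measurable rules, one for each $n$, producing estimates $\hat X_1,\dots,\hat X_n$. It is *consistent* if

$$\ell_n=\frac1n\sum_{i=1}^n|\hat X_i-X_i|^2\to0\quad\text{almost surely.}$$

Lalley [Lal99] found a consistent filter for Axiom A maps and small $\delta$, and Lalley and Nobel [LN06] extended it to expansive maps. Stover [Sto04] studied its speed of convergence and ran it on the solenoid and on the Hénon map. The Hénon map lies outside this theory, yet the filtered series looked convincing. Sampled flows lie outside it too, since nearby points on a flow line never separate. We ask which systems allow small noise to be removed, and whether Hénon attractors are among them.

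In Section 2 we modify Lalley's filter and bound its limiting error, for every continuous $F$ and every orbit, by the tail entropy of $F$. In Section 3.1 we deduce a characterization for diffeomorphisms of a compact manifold. Small noise can be removed from all orbits of all maps in a $C^1$ neighborhood of $F$ if and only if $F$ is not a $C^1$ limit of maps with a homoclinic tangency.

In Section 3.2 we show that for the Benedicks–Carleson Hénon attractors the failure affects typical orbits. No filter is consistent for uniform noise of any radius, even if it knows $F$ and the noise law. In Section 4 we measure the error that remains on the worst orbit. For analytic diffeomorphisms of compact surfaces with a suitable quadratic tangency it has order $\delta^2/\log(1/\delta)$, up to a factor $\log\log(1/\delta)$.

The use of homoclinic pairs to prove impossibility is due to Lalley [Lal99], for Gaussian noise. The version for bounded noise in [LN06] requires the support of the noise to contain a ball of radius $\frac32\operatorname{diam}\Lambda$. Here that support may be arbitrarily small. It has long been recognized that tangencies hinder noise reduction; see Grassberger et al. [GHK+93], and Ridout and Judd [RJ02] for an analysis of gradient descent.

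For background on hyperbolic sets and Pesin theory, see [Pil99] and [BP07].

## 2 A modification of Lalley's filter

Choose integers $\kappa=\kappa_n\to\infty$ with $\kappa_n\log\kappa_n=o(\log n)$. Let $\bar Y_i$ be $Y_i$ rounded to the lattice $\kappa^{-1}\mathbf Z^d$. For $i\in I_n=\{\kappa+1,\dots,n-\kappa\}$, call $(\bar Y_{i+j})_{1\le|j|\le\kappa}$ the *context* of $i$. Let $A_i$ be the set of $\nu\in I_n$ with the same context as $i$, and put

$$\hat X_i=\frac1{|A_i|}\sum_{\nu\in A_i}Y_\nu. \tag{1}$$

For $i\notin I_n$ put $\hat X_i=Y_i$.

This differs from the filters of Lalley and Schreiber [Sch93] in two ways. Windows are matched at a scale much finer than the noise, and the central observation is left out of the match. The second device is familiar from universal and self-supervised denoising [WOS+05, BR19]. The filter does not use $\delta$, and it is computed by sorting the contexts.

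Write $d_k(x,y)=\max_{0\le i<k}|F^ix-F^iy|$. Let $N_k(\epsilon,\eta)$ be the largest number of points, at mutual $d_k$-distance greater than $\eta$, that fit in one closed $d_k$-ball of radius $\epsilon$ in $\Lambda$. The *tail entropy* at scale $\epsilon$ is

$$h^*(\epsilon)=\lim_{\eta\to0}\limsup_{k\to\infty}\frac1k\log N_k(\epsilon,\eta).$$

This agrees with Bowen's definition by [Bow72, Proposition 2.2]. The map is *entropy-expansive* if $h^*(\epsilon)=0$ for some $\epsilon>0$.

**HYPOTHESIS 2.1** *The $Z_i$ are independent, $E(Z_i)=0$ and $|Z_i|\le\delta$.*

**THEOREM 2.1** *Assume Hypothesis 2.1. Let $\epsilon\ge4\delta$ be such that $|x-y|\le4\delta$ implies $|Fx-Fy|\le\epsilon$ on $\Lambda$. Then for every $X_0\in\Lambda$ the filter (1) satisfies*

$$\limsup_{n\to\infty}\ell_n\le10\,\epsilon^2h^*(\epsilon)\quad\text{almost surely.}$$

Let $\Pi$ be the orthogonal projection of $(\mathbf R^d)^{I_n}$ onto the sequences that are constant on each $A_i$. On $I_n$ we have $\hat X=\Pi Y$, so

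$$\|\hat X-X\|^2=\|\Pi X-X\|^2+\|\Pi Z\|^2. \tag{2}$$

We need one lemma for each term. The first uses Lalley's splitting into residue classes. The second uses prediction by exponential weights [CL06, Chapter 3].

**LEMMA 2.1** *Almost surely $\|\Pi Z\|^2=o(n)$.*

PROOF: For each possible context $c$, let $S_c$ be the sum of the $Z_\nu$ over the $n_c$ indices with that context. Since $|S_c|\le\delta n_c$,

$$\|\Pi Z\|^2=\sum_{c:\,n_c>0}\frac{|S_c|^2}{n_c}\le\delta\sum_c|S_c|.$$

The observations are bounded, so there are at most $(C\kappa)^{2d\kappa}=n^{o(1)}$ possible contexts.

Fix $c$ and a residue class modulo $\kappa+1$, and condition on the errors outside that class. This determines the context of every index in the class. The part of $S_c$ coming from the class is then a sum of at most $n$ independent centered vectors. By Hoeffding's inequality, its norm exceeds $n^{2/3}$ with probability at most $2d\exp(-n^{1/3}/(2d\delta^2))$. A union bound and the Borel–Cantelli Lemma give $\sum_c|S_c|\le n^{2/3+o(1)}$ almost surely. ∎

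**LEMMA 2.2** *Let $k\ge2$ and $0<\eta\le\delta/2$. There are functions $\phi_j(y_0,\dots,y_{k-1})$, $1\le j<k$, with $\phi_j$ not depending on $y_j$, such that the following holds. If $\tau=\sqrt d/\kappa\le\delta/2$, then for every block $a,\dots,a+k-1$ of observation times,*

$$\sum_{j=1}^{k-1}E\,|\phi_j(\bar Y_a,\dots,\bar Y_{a+k-1})-X_{a+j}|^2\le(k-1)(\eta^2+2\epsilon\tau)+10\epsilon^2\log N_k(\epsilon,\eta).$$

PROOF: Let $\mathcal C\subset\Lambda$ be a maximal set of points at mutual $d_k$-distance greater than $\eta$. Let $J$ be either the even or the odd members of $\{1,\dots,k-1\}$. We use the observations outside $J$ to select candidates:

$$\mathcal C_J=\{u\in\mathcal C:\ |F^lu-y_l|\le2\delta\ \text{ for all }0\le l<k,\ l\notin J\}.$$

Put $\beta=1/(5\epsilon^2)$. For $j\in J$, let $\phi_j$ be the average of the points $F^ju$, $u\in\mathcal C_J$, with weights

$$w_j(u)=\exp\Big(-\beta\sum_{l\in J,\ l<j}|F^lu-y_l|^2\Big).$$

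If $\mathcal C_J$ is empty, put $\phi_j=0$. Neither the candidates nor the weights involve $y_j$.

Now take $y_l=\bar Y_{a+l}$. Fix a nonrandom $u^*\in\mathcal C$ with $d_k(u^*,X_a)\le\eta$. Then $|F^lu^*-y_l|\le\eta+\delta+\tau\le2\delta$ for every $l$, so $u^*\in\mathcal C_J$.

Any $u\in\mathcal C_J$ satisfies $|F^lu-F^lu^*|\le4\delta$ for $l\notin J$. Each time in $J$ directly follows a time outside $J$, so $d_k(u,u^*)\le\epsilon$. Consequently

$$|\mathcal C_J|\le N_k(\epsilon,\eta),\qquad|\phi_j-F^ju^*|\le\epsilon,\qquad|F^ju-y_j|\le3\epsilon/2.$$

The function $e^{-\beta|z|^2}$ is concave on the ball $|z|^2\le1/(2\beta)$, which contains every $F^ju-y_j$. Hence

$$\sum_uw_j(u)\,e^{-\beta|F^ju-y_j|^2}\le e^{-\beta|\phi_j-y_j|^2}\sum_uw_j(u).$$

Multiply these inequalities over $j\in J$. The total weight starts at $|\mathcal C_J|$ and ends at no less than the weight of $u^*$, so

$$\sum_{j\in J}\big(|\phi_j-y_j|^2-|F^ju^*-y_j|^2\big)\le5\epsilon^2\log N_k(\epsilon,\eta).$$

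The $j$th summand equals

$$|\phi_j-X_{a+j}|^2-|F^ju^*-X_{a+j}|^2-2\big\langle\phi_j-F^ju^*,\ Z_{a+j}+(\bar Y_{a+j}-Y_{a+j})\big\rangle.$$

Since $\phi_j$ is independent of $Z_{a+j}$, its expectation is at least $E|\phi_j-X_{a+j}|^2-\eta^2-2\epsilon\tau$. Adding the bounds for the two choices of $J$ proves the lemma. ∎

*Proof of Theorem 2.1.* Fix $k$ and $\eta$ as in Lemma 2.2, and take $n$ so large that $\kappa\ge k$ and $\tau\le\delta/2$. For $i\in I_n$ put

$$\psi_i=\frac1{k-1}\sum_{j=1}^{k-1}\phi_j(\bar Y_{i-j},\dots,\bar Y_{i-j+k-1}).$$

This is a function of the context of $i$, so $\|\Pi X-X\|\le\|\psi-X\|$. By convexity and Lemma 2.2,

$$\frac1nE\|\psi-X\|^2\le\eta^2+2\epsilon\tau+\frac{10\epsilon^2}{k-1}\log N_k(\epsilon,\eta).$$

The variables $|\psi_i-X_i|^2$ are uniformly bounded, and those in one residue class modulo $2k$ are independent. By Hoeffding's inequality and the Borel–Cantelli Lemma, $\|\psi-X\|^2-E\|\psi-X\|^2=o(n)$ almost surely.

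The indices outside $I_n$ contribute at most $2\kappa\delta^2/n$ to $\ell_n$, and $\tau\to0$. So (2) and Lemma 2.1 give

$$\limsup_n\ell_n\le\eta^2+\frac{10\epsilon^2}{k-1}\log N_k(\epsilon,\eta)\quad\text{almost surely.}$$

Let $k\to\infty$ and then $\eta\to0$ along a sequence. ∎

By uniform continuity of $F$ we obtain:

**COROLLARY 2.1** *If $F$ is entropy-expansive, there is a $\delta>0$ such that, under Hypothesis 2.1, the filter (1) is consistent for every $X_0$.*

Besides expansive maps, this covers all maps of zero topological entropy, all toral automorphisms, and time-$t$ maps of hyperbolic flows [Bow72]. It also covers time-$t$ maps on sectional hyperbolic sets, such as Lorenz attractors [PYY21].

## 3 Homoclinic tangencies

In the negative results a filter may depend on $F$ and on the noise law. We assume that the noise is not too sensitive to small translations.

**HYPOTHESIS 3.1** *The $Z_i$ are i.i.d. with a lower semicontinuous density $g$, and for some $K>0$,*

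$$\int\sup_{|w|\le v}g(z-w)\,dz\le e^{Kv}\quad\text{for all }v\ge0.$$

The noise used in [Sto04], uniform on a ball of radius $\delta$, satisfies this with $K=d/\delta$, because the integral equals $(1+v/\delta)^d$.

**LEMMA 3.1** *Assume Hypothesis 3.1. Let $u_1,\dots,u_T$ be points and $v_1,\dots,v_T$ radii with $K\sum v_i\le1/10$. Let $Q_0,Q_1$ be closed sets at distance at least $r>0$, and let $1\le t\le T$. Suppose that for each sequence $\omega=(\omega_j)_{j\ge0}$ of zeros and ones, some orbit satisfies*

$$|X_{jT+i}-u_i|\le v_i\quad(1\le i\le T),\qquad X_{jT+t}\in Q_{\omega_j},$$

*for all $j\ge0$. Then for every filter, one of these orbits has $\liminf\ell_n\ge r^2/(16T)$ almost surely.*

PROOF: The admissible pairs $(\omega,X_1)$ form a compact set, so we may choose the orbit as a Borel function of $\omega$. Generate $\omega$ by fair coin tosses.

Let $m=\lfloor n/T\rfloor$. For $j<m$, guess $\omega_j$ according to which of $Q_0,Q_1$ is nearer to $\hat X_{jT+t}$. Each wrong guess adds at least $r^2/4$ to $n\ell_n$.

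By Hypothesis 3.1, the conditional density of $(Y_1,\dots,Y_n)$ given $\omega$ is bounded by a function that does not depend on $\omega$ and has integral at most $e^{(m+1)/10}$. Any fixed list of guesses has fewer than $m/4$ mistakes with probability at most $e^{-m/8}$. Integrating first in $\omega$, we find that the filter makes fewer than $m/4$ mistakes with probability at most $e^{(m+1)/10-m/8}$.

This is summable in $n$. The Borel–Cantelli Lemma and Fubini's theorem give the conclusion for almost every $\omega$. ∎

For a diffeomorphism $F$, put

$$\rho_1(x,y)=\sum_{i\in\mathbf Z}|F^ix-F^iy|,\qquad\rho_\infty(x,y)=\sup_{i\in\mathbf Z}|F^ix-F^iy|.$$

We call two distinct transverse homoclinic points of the same hyperbolic periodic orbit *twins*. Below, $C$ and $\theta\in(0,1)$ denote constants that may change from line to line.

### 3.1 Diffeomorphisms of a compact manifold

Let $\Lambda=M$ be a compact smooth submanifold of $\mathbf R^d$ without boundary. A *homoclinic tangency* is a nontransverse intersection of the stable and unstable manifolds of a hyperbolic periodic orbit. Let $\mathcal T$ be the closure in $\mathrm{Diff}^1(M)$ of the set of maps having one.

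Call $F$ *denoisable* if, for some $\delta>0$, some filter is consistent for every $X_0$ and all noise satisfying Hypothesis 2.1. Call $F$ *opaque* if, for all noise satisfying Hypothesis 3.1 and every filter, there is an $X_0$ with $\liminf\ell_n>0$ almost surely. Uniform noise satisfies both hypotheses, so an opaque map is not denoisable.

**THEOREM 3.1**

*(a) Every $F\in\mathrm{Diff}^1(M)\setminus\mathcal T$ is denoisable, by the filter (1).*

*(b) The opaque maps contain a dense $G_\delta$ subset of $\mathcal T$.*

*(c) Let $2\le r\le\infty$, and let $\mathcal N\subset\mathrm{Diff}^r(M)$ be an open set in which maps with a homoclinic tangency are dense. Then the opaque maps are residual in $\mathcal N$.*

*In particular, the $C^1$ interior of the set of denoisable diffeomorphisms is exactly $\mathrm{Diff}^1(M)\setminus\mathcal T$.*

Newhouse [New79] constructed open sets as in (c). Parts (b) and (c) rest on the next lemma.

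**LEMMA 3.2** *If $F$ has twins with arbitrarily small $\rho_1$, then $F$ is opaque.*

PROOF: Take twins $q,q'$ with $K\rho_1(q,q')<1/10$. Their orbits, together with the periodic orbit, form a compact hyperbolic set. Since $\rho_1(q,q')$ is finite, both lie in $W^u(p_1)\cap W^s(p_2)$ for the same periodic points $p_1,p_2$.

Choose large $a,b$ with $|a-b|$ bounded and $F^{-a}p_1=F^bp_2$, and let $T=a+b$. Any concatenation of the blocks $(F^iq)_{-a\le i<b}$ and $(F^iq')_{-a\le i<b}$ is a pseudo-orbit with jumps at most $C\theta^T$. By Lipschitz shadowing near a hyperbolic set [Pil99], a true orbit follows it within $C\theta^T$.

Apply Lemma 3.1 with the first block as the $u_i$, with radii $|F^iq-F^iq'|+C\theta^T$, and with $Q_0,Q_1$ small balls about $q,q'$. The radii sum to at most $\rho_1(q,q')+CT\theta^T$, which is below $1/(10K)$ for large $T$. ∎

*Proof of Theorem 3.1.* Liao, Viana and Yang [LVY13] proved that every diffeomorphism outside $\mathcal T$ is entropy-expansive. So (a) follows from Corollary 2.1.

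Let $\mathcal U_\epsilon$ be the set of maps having twins with $\rho_1<\epsilon$. This set is $C^1$ open. Indeed, transverse homoclinic points continue under perturbation, and the terms of $\rho_1$ vary continuously and stay below $C\theta^{|i|}$. By Lemma 3.2, the $G_\delta$ set $\mathcal R=\bigcap_m\mathcal U_{1/m}$ consists of opaque maps. By (a), $\mathcal R\subset\mathcal T$. It remains to prove density.

Let $F$ have a tangency at $q$, and let $D^s,D^u$ be small stable and unstable discs through $q$. Take a neighborhood $V$ of $q$ that misses the periodic orbit and all $F^iD^s$ and $F^{-i}D^u$ with $i\ge1$. Choose coordinates $(\xi,\zeta)$ near $q$ in which $D^s=\{\xi=0\}$. Parametrize $D^u$ by $t\mapsto(\xi(t),\zeta(t))$, with $q$ at $t=0$. Tangency means that the square matrix $B=D\xi(0)$ is singular.

Any small change of the function $\xi(t)$, supported near $0$, is realized by a diffeomorphism $h$ close to the identity and supported in $V$. For the map $h\circ F$, the disc $D^s$ is still stable and $h(D^u)$ is unstable. Nondegenerate zeros $t\ne t'$ of the changed function therefore give twins, with $\rho_1\le C|t-t'|$.

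For (b), first make $\xi(t)=Bt$ near $0$ by a $C^1$ small change. Choose distinct nonzero $t_j\to0$ in $\ker B$, and disjoint balls about them of radii $r_j$. Add the terms

$$c_j\,\chi\big((t-t_j)/r_j\big)\,(t-t_j). \tag{3}$$

Here $\chi$ is a bump function on the unit ball equal to $1$ near $0$, and the $c_j\to0$ are small numbers with $B+c_jI$ invertible. The $j$th term has $C^1$ norm $O(|c_j|)$, so the sum is $C^1$ and small. Every $t_j$ is now a nondegenerate zero, and so $h\circ F\in\mathcal R$.

For (c), take a unit vector $v\in\ker B$ and a small $s>0$. Subtract from $\xi$ a fixed cutoff of the linear map $t\mapsto\langle t,v\rangle\,\xi(sv)/s$. This change is $C^r$ small because $\xi(sv)=o(s)$, and it makes both $0$ and $sv$ zeros. Two terms of the form (3), with sufficiently small coefficients, make these zeros nondegenerate. Thus each $\mathcal U_\epsilon$ is $C^r$ dense in $\mathcal N$, and Baire's theorem applies. ∎

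### 3.2 Hénon map

The orbits found in Lemma 3.2 are exceptional, and an experimenter might hope never to meet them. We now show that contraction of area in the plane can force the failure on typical orbits.

By an *SRB measure* we mean an ergodic invariant probability measure with a positive Lyapunov exponent and absolutely continuous conditional measures on unstable manifolds.

**HYPOTHESIS 3.2** *$F$ is a real-analytic diffeomorphism of $\mathbf R^2$ with $\sup|\det DF|<1$. It has a saddle fixed point $p$ with a negative expanding eigenvalue and a transverse homoclinic point. Writing $W^s,W^u$ for the invariant manifolds of $p$, the set $\Lambda=\overline{W^u}$ is compact, and:*

*(i) for every $\epsilon>0$, some compact arc of $W^s$ meets every arc of $W^u$ of diameter at least $\epsilon$;*

*(ii) $\Lambda$ contains no arc of $W^s$.*

No tangency is assumed.

**THEOREM 3.2** *Assume Hypotheses 3.1 and 3.2. Let $X_0$ be drawn from an SRB measure $\mu$ on $\Lambda$, independently of the noise. Then there is a $c>0$ such that*

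$$E|\hat X_i-X_i|^2\ge c$$

*for every filter, every $n$ and every $1\le i\le n$. In particular, no filter is consistent.*

The proof takes three lemmas, each under Hypothesis 3.2. The first two produce twins whose orbits stay close forever. The third replaces them by typical points.

The curves $W^s$ and $W^u$ are analytic, and by (ii) they share no arc. So each intersection has a finite order, equal to $1$ when it is transverse, and compact arcs of the two curves meet finitely often.

**LEMMA 3.3** *If some point of $W^s\cap W^u$ has even order, there are twins with arbitrarily small $\rho_\infty$. If $q\ne q'$ have odd order and $\rho_\infty(q,q')<\epsilon$, there are twins with $\rho_\infty<\epsilon$. In both cases the twins are homoclinic to $p$.*

PROOF: On a small square about $p$, choose analytic coordinates whose axes are the local invariant manifolds. Then

$$F(\xi,\zeta)=\big(\xi\,\alpha(\xi,\zeta),\ \zeta\,\beta(\xi,\zeta)\big),\qquad\alpha<-1,\quad|\beta|<1.$$

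Apply the inclination lemma at a transverse homoclinic point. It gives graphs $S_j=\{\xi=g_j(\zeta)\}\subset W^s$, $j\ge0$, crossing the square, with $F(S_{j+1})\subset S_j$, $|g_j'|\le1$ and $g_j\to0$ in $C^1$. The $g_j$ have no zeros, since $W^s$ is injectively immersed. Their signs alternate, since $\alpha<0$. They satisfy

$$g_{j+1}(\zeta)\,\alpha(g_{j+1}(\zeta),\zeta)=g_j\big(\zeta\,\beta(g_{j+1}(\zeta),\zeta)\big).$$

If the square is small, the argument of $g_j$ on the right has derivative at most $\theta<1$ in modulus. Logarithmic differentiation gives

$$\sup|g_{j+1}'/g_{j+1}|\le C+\theta\sup|g_j'/g_j|,$$

so these suprema are bounded in $j$.

The same contraction, followed by contraction along the compact stable arc $S_0$, gives

$$\operatorname{length}(F^iS_j)\le C\theta^i\qquad(i,j\ge0). \tag{4}$$

Let $q$ be an intersection of order $m$. After iterating forward we may assume it lies on the axis $\xi=0$, inside the square. Parametrize $W^u$ near $q$ by $(\xi(t),\zeta(t))$, so that $\xi$ has a zero of order $m$ at $t=0$. Uniformly in $j$,

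$$\frac{d}{dt}\log\left|\frac{\xi(t)}{g_j(\zeta(t))}\right|=\frac mt+O(1).$$

So for large $j$, on each side of $0$ where $\xi$ has the sign of $g_j$, the curve meets $S_j$ transversally, at a parameter tending to $0$.

If $m$ is even, this gives two transverse points $q_j,q_j'\in S_j$ for every second large $j$. Both tend to $q$ along $W^u$, and in this case we set $q'=q$. If $q\ne q'$ have odd order, we iterate them together and get transverse points $q_j,q_j'\in S_j$ tending to $q,q'$ along $W^u$.

In either case $|F^iq_j-F^iq_j'|\le C\theta^{|i|}$ uniformly in $j$. For $i\ge0$ this is (4). For $i<0$ it holds because the points lie in a fixed compact arc of $W^u$. Each term converges as $j\to\infty$, so $\rho_\infty(q_j,q_j')\to\rho_\infty(q,q')$. ∎

The next lemma is where contraction of area enters. It is related in spirit to Mouron's theorem that tree-like continua carry no expansive homeomorphism [Mou02].

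**LEMMA 3.4** *The point $p$ has twins with arbitrarily small $\rho_\infty$.*

PROOF: By Lemma 3.3 we may assume that all intersections have odd order, so that $W^s$ crosses $W^u$ wherever they meet. It suffices to find, for each $\epsilon>0$, two distinct intersections with $\rho_\infty\le3\epsilon$.

Take an arc of $W^s$ from $p$ to a homoclinic point. Follow $W^u$ from $p$ toward that point until it first returns to this arc. We obtain a Jordan curve made of one stable and one unstable arc. Let $D$ be its interior.

Choose a compact arc $\Sigma\subset W^s$ with $F\Sigma\subset\Sigma$ that contains the stable side of $D$ and the arc given by (i). Call a bounded Jordan domain a *lobe* if its boundary consists of an arc of $W^u$ and an arc of $\Sigma$, meeting only at their two endpoints, the *corners*. Each $F^nD$ is a lobe. Among the lobes contained in $F^nD$, choose $B_n$ so that its unstable side contains as few points of $\Sigma$ as possible. The area of $B_n$ tends to zero.

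*The corners are close in the past.* Let $z\in\Sigma$ lie on the unstable side of $B_n$ and not be a corner. Since $W^s$ crosses at $z$, it enters $B_n$ in one direction. Follow it in that direction.

Suppose it returns to $\partial B_n$, first at $z'$, before leaving $\Sigma$. The stable side is a subarc of the same simple curve, so it can be reached only through a corner. Hence $z'$ lies on the unstable side. The stable and unstable arcs from $z$ to $z'$ then bound a lobe inside $B_n$, whose unstable side omits at least one corner of $B_n$. This contradicts the choice of $B_n$.

So $z$ is the last point of $\partial B_n$ along $\Sigma$ toward one of the two ends of $\Sigma$. There are at most two such points. The unstable side is therefore a union of at most three arcs whose interiors miss $\Sigma$. As $F\Sigma\subset\Sigma$, all backward images of these interiors miss $\Sigma$ too, and by (i) they have diameter at most $\epsilon$. Thus the corners $q_n,q_n'$ satisfy

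$$|F^iq_n-F^iq_n'|\le3\epsilon\qquad(i\le0).$$

*The corners are close in the future.* We claim that the length of the stable side of $B_n$ tends to zero. Otherwise infinitely many of these sides contain a common arc of $\Sigma$. By (ii), that arc has an interior point outside $\Lambda$. Take a small disc about this point which misses $\Lambda$ and which $\Sigma$ cuts into two pieces along the common arc.

The unstable sides lie in $\Lambda$. So for these $n$, the boundary of $B_n$ meets the disc exactly along the cut, and one of the two pieces lies in $B_n$. This is impossible, since the area of $B_n$ tends to zero.

Forward iteration multiplies lengths in $\Sigma$ by a bounded factor. Hence $\sup_{i\ge0}|F^iq_n-F^iq_n'|\to0$, and $\rho_\infty(q_n,q_n')\le3\epsilon$ for large $n$. ∎

**LEMMA 3.5** *Let $\mu$ be an SRB measure on $\Lambda$, let $G\subset\Lambda$ have full measure, and let $\epsilon>0$. Then $G$ contains points $x\ne x'$ with $\rho_\infty(x,x')<\epsilon$ and $\rho_1(x,x')<\infty$.*

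PROOF: We may take $G$ invariant. The measure $\mu$ has positive entropy and positive conditional densities [LY85]. So for $\mu$-almost every $y$, the set $G$ has full arc length in $W^u(y)$.

By (i) and the proof of Lemma 3.3, transverse homoclinic points are dense in $W^u$. Thus $\Lambda$ is the homoclinic class of $p$. Extend the restriction of $F$ to a large disc to a $C^\infty$ diffeomorphism of the sphere. This changes nothing near $\Lambda$, and we work with the extension.

Buzzi, Crovisier and Sarig [BCS22, Theorem 2] prove that, for a $C^\infty$ diffeomorphism of a closed surface, every ergodic measure of positive entropy on the homoclinic class of $p$ is homoclinically related to $p$. That is, for $\mu$-almost every $y$, the curve $W^u(y)$ meets $W^s$ transversally and $W^s(y)$ meets $W^u$ transversally. We can therefore choose:

- a compact arc $U$ of a Pesin unstable manifold, crossing $W^s$ transversally, in which $G$ has full length;
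- a compact set $R$ of positive length in a local unstable manifold, contained in one Pesin block, whose local stable manifolds $S(y)$, $y\in R$, all cross a fixed arc of $W^u$ transversally.

For the second choice, iterate a typical point forward until it lies in the block and its intersection with $W^u$ lies in its local stable manifold. Then take nearby points of the block on its unstable manifold. The $S(y)$ vary continuously in the $C^1$ topology and contract at a uniform exponential rate.

Take twins $q,q'$ from Lemma 3.4 with $\rho_\infty(q,q')<\epsilon$. Fix compact arcs of $W^u$ and $W^s$ containing $p,q,q'$ in their interiors. By the inclination lemma, there are arcs $U_j\subset F^jU$ and $S_j(y)\subset F^{-j}S(y)$ converging to these two arcs in $C^1$, uniformly in $y$.

Up to a fixed number of iterates, these arcs are graphs over the local invariant manifolds of $p$. The argument for (4) therefore gives, uniformly in $j$ and $y$,

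$$\operatorname{length}(F^{-i}U_j)+\operatorname{length}(F^iS_j(y))\le C\theta^i\qquad(i\ge0). \tag{5}$$

For large $j$, the arcs $U_j$ and $S_j(y)$ meet transversally at a point $x(y)$ near $q$ and at a point $x'(y)$ near $q'$. By (5), $\rho_1(x(y),x'(y))<\infty$. By (5) and continuity of finitely many iterates, $\rho_\infty(x(y),x'(y))<\epsilon$ for all $y\in R$ once $j$ is large. Fix such a $j$.

The maps $y\mapsto F^jx(y)$ and $y\mapsto F^jx'(y)$ are locally holonomies along the $S(y)$, from $R$ to transversals contained in $F^{2j}U$. By absolute continuity of stable holonomy [BP07], preimages of null sets are null. Since $G$ is invariant and has full length in $F^{2j}U$, both $x(y)$ and $x'(y)$ lie in $G$ for almost every $y\in R$. ∎

*Proof of Theorem 3.2.* Extend the observations to all $i\in\mathbf Z$. Let

$$\Psi(Y)=E(X_0\mid Y_i,\ i\in\mathbf Z),\qquad c=E|X_0-\Psi(Y)|^2.$$

By stationarity, $c$ bounds the mean square error of every estimate of every $X_i$ from below.

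Suppose $c=0$, and let $P_x$ be the law of the observations when $X_0=x$. The set $G=\{x:P_x(\Psi=x)=1\}$ has full measure, and distinct points of $G$ have mutually singular laws.

Take $x,x'\in G$ from Lemma 3.5 with $\epsilon=1/(2K)$, and put $w_i=F^ix-F^ix'$. By Hypothesis 3.1,

$$\int\sqrt{g(z)g(z-w_i)}\,dz\ \ge\ \int\min\{g(z),g(z-w_i)\}\,dz\ \ge\ 2-e^{K|w_i|}.$$

Each bound is positive, and $\sum|w_i|<\infty$, so their product is positive. By Kakutani's criterion [Kak48], $P_x$ and $P_{x'}$ are not mutually singular. This contradiction shows $c>0$.

Finally, a consistent filter stays consistent when projected onto the convex hull of $\Lambda$. Bounded convergence would then give $E\ell_n\to0$, which is impossible. ∎

Consider the Hénon map $H(x_1,x_2)=(1+x_2-ax_1^2,\ bx_1)$. Benedicks and Carleson [BC91] constructed a set of parameters of positive Lebesgue measure, with $a$ near $2$ and $b>0$ small, for which it has a strange attractor. Benedicks and Young [BY93] constructed its SRB measure.

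**COROLLARY 3.1** *For the Benedicks–Carleson parameters, with $X_0$ drawn from the SRB measure, the conclusion of Theorem 3.2 holds for all noise satisfying Hypothesis 3.1. In particular it holds for uniform noise on a disc of any radius.*

PROOF: We check Hypothesis 3.2. The determinant is $-b$. The attractor is $\Lambda=\overline{W^u}$ for the fixed point with $x_1>0$, whose expanding eigenvalue is negative. This point has transverse homoclinic points [Cao99].

For (i) and (ii) we use Boroński and Štimac [BŠ23, Theorem 1.3 and the construction in Section 3]. They take a trapping disc $\mathbf D\supset\Lambda$ and the component arcs of $W^s\cap\mathbf D$, which we call chords. They construct a map $\pi$ from $\mathbf D$ onto a tree. It is constant on each chord, and it takes different values at two points only if finitely many chords separate those points in $\mathbf D$. They prove that $x\mapsto(\pi(H^{-i}x))_{i\ge0}$ is injective on $\Lambda$.

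If $\Lambda$ contained an arc of $W^s$, each backward image of that arc would lie in one chord, contrary to injectivity. This proves (ii).

If $x\ne y$ lie in $\Lambda$, then for some $i$ finitely many chords separate $H^{-i}x$ from $H^{-i}y$. The same chords work for all nearby pairs. The pairs with $|x-y|\ge\epsilon$ form a compact set. So finitely many forward images of chords suffice to meet every connected subset of $\Lambda$ containing such a pair. These images lie in one compact arc of $W^s$, which proves (i). ∎

## 4 Convergence rate for small noise

When the error does not vanish as $n\to\infty$, we can still ask how quickly its limit decreases with $\delta$. Leaving the data unfiltered gives an error of order $\delta^2$.

**THEOREM 4.1**

*(a) Let $F$ be a $C^\infty$ diffeomorphism of a compact manifold $M\subset\mathbf R^d$. There is a function $e(\delta)=o(\delta^2)$ such that, under Hypothesis 2.1, the filter (1) has $\limsup\ell_n\le e(\delta)$ almost surely for every $X_0$. If $M$ and $F$ are real-analytic, then for small $\delta$ we may take*

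$$e(\delta)=C\,\frac{\delta^2\log\log(1/\delta)}{\log(1/\delta)}.$$

*(b) Let $F$ be a $C^2$ diffeomorphism of a compact surface in $\mathbf R^d$, or of the plane. Suppose a saddle fixed point has eigenvalues $\lambda<-1$ and $\sigma$ with $|\lambda\sigma|<1$, and has a quadratic homoclinic tangency. Let the noise be uniform on the ball of radius $\delta$. There is a $c>0$ such that, for all small $\delta$ and every filter, some bounded orbit has*

$$\liminf_{n\to\infty}\ell_n\ge c\,\frac{\delta^2}{\log(1/\delta)}\quad\text{almost surely.}$$

PROOF: (a) If $L\ge1$ is a Lipschitz constant for $F$, Theorem 2.1 gives the bound $160L^2\delta^2h^*(4L\delta)$. For $C^\infty$ maps, $h^*(\epsilon)\to0$ as $\epsilon\to0$ [Buz97]. For analytic maps, $h^*(\epsilon)\le C\log|\log\epsilon|/|\log\epsilon|$ [Yom91, BLY15, BN19].

(b) We use the small horseshoes of Gavrilov and Shilnikov [GS72]. By Hartman's theorem [Har60], there are $C^1$ coordinates near the saddle in which $F(\xi,\zeta)=(\lambda\xi,\sigma\zeta)$. Scale them so that the chart contains $[-5,5]^2$ and the orbit of tangency passes through $(1,0)$ and $F^m(1,0)=(0,1)$. Then

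$$F^m(1+s,t)=\big(\varphi(s,t),\ 1+O(|s|+|t|)\big),\qquad\varphi(s,t)=\alpha s^2+o(s^2)+O(|t|),$$

with $\alpha\ne0$. This expansion holds in a $C^1$ chart because $\varphi(s,0)$ is the signed distance to the local stable manifold times a continuous nonvanishing factor.

Take a large $k$ with $\alpha\lambda^k>0$, and put $r=(\alpha\lambda^k)^{-1/2}$ and $T=m+k$. Let $Q_0,Q_1$ be the two boxes

$$\{(1+s,t):\ r/2\le\pm s\le2r,\ |t|\le2|\sigma|^k\}.$$

Since $|\lambda\sigma|^k\to0$, on these boxes $F^T(1+s,t)=(1+s',t')$ with

$$s'=(s/r)^2-1+o(1),\qquad|t'|\le2|\sigma|^k.$$

A path crossing either box horizontally is thus mapped to a path in the strip $|t|\le2|\sigma|^k$ running from $s<-1/2$ to $s>2$. The image crosses both boxes. By induction and compactness, $F^T$ realizes every itinerary through $Q_0,Q_1$.

Consider one block of $T$ steps of such an orbit. For the first $m$ steps it is within $O(r)$ of the orbit of tangency. At step $m+i$, where $0\le i<k$, it is within $O\big(r(|\lambda|^{i-k}+|\sigma|^i)\big)$ of $(\lambda^{i-k},\sigma^i)$. These radii sum to at most $Cr$, with $C$ independent of $k$. The boxes are at distance at least $r/C$.

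For uniform noise $K=d/\delta$. Choose the least admissible $k$ with $CrK\le1/10$. Then $r$ is comparable to $\delta$ and $T=O(\log(1/\delta))$, so Lemma 3.1 gives the result. ∎

Part (b) applies to Hénon maps very near the classical one. Arai and Mischaikow [AM06] verified such a tangency with $b$ near $0.3$ and $a\approx1.3924$.

## 5 Conclusion

A small change in Lalley's filter makes it consistent, for sufficiently small noise, for every entropy-expansive map. Among $C^1$ diffeomorphisms of a compact manifold, this covers the largest open set on which any filter can remove small noise from all orbits: the set of maps away from homoclinic tangencies. For the Benedicks–Carleson attractors, uniform noise leaves a positive error on typical orbits however long the series is.

Our positive results concern mean square error, which is weaker than the maximum error studied in [Lal99, Sto04], and they give no rate in $n$. The classical Hénon parameters $a=1.4$, $b=0.3$ remain undecided, since it is not known whether they have an SRB measure or satisfy Hypothesis 3.2.
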